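# The Cost of an A-priori Protocol for Decentralized Frequency Control in Power Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much must be agreed in advance before a linearised lossless power network can be certified stable bus by bus. We consider fleets of bus models that are stable on every network within their susceptance ratings, even after a small relative model error $\varepsilon$. The buses are passive below a frequency band of ratio $R$, uniformly smooth wherever they lose passivity inside it, and all passive or all of small gain above it. Put $\Gamma=(\log R)/\sqrt\varepsilon$. In the worst case, certifying a fixed fraction $\alpha<1/2$ of the ratings takes $\Theta(\Gamma)$ shared bits and, for the test of Pates and Mallada, a multiplier of order $\Theta(\Gamma)$. The minimax probability that a protocol designed from $m$ sampled models rejects a new one is $\Theta(\min\{1,\Gamma/m\})$. The Pates–Mallada test attains all three rates. The lower bounds use only loads and rescaled copies of two iDroop buses. They hold for every positive fraction of the ratings, and those on bits and samples are not restricted to multiplier tests.

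## 1. Introduction

Inverter-based generation is bringing to the grid a wide variety of controllers, with different delays and time scales. A system-wide stability study for each new connection is impractical. Operators would prefer a rule, published in advance, that each device can check on its own.

Pates and Mallada (2016) gave such a rule for frequency control, building on Brockett and Willems (1965) and Lestas and Vinnicombe (2006). The operator publishes a transfer function $h$, the multiplier. Each bus checks one inequality involving $h$, its own dynamics and its aggregate line susceptance. They recommend fitting $h$ to a modest set of "expected models", and suggest that controller tuning can typically make up for an imperfect choice. Their example uses a first order $h$.

Later work has addressed the quality of the test and the search for the multiplier. Pates and Mallada (2019, Theorem 3) show that, for a broad class of fixed multipliers and for positive semidefinite coupling, no bus that strictly violates the test can be added to those that pass. For richer converter models, Gorbunov et al. (2026a) tune a multiplier of fixed order and leave order selection to future work. Gorbunov et al. (2026b) search for piecewise polynomial multipliers by semidefinite programming. Peng and Liu (2026) identify the best sound certificate for a given information structure. In the related problem of robust strict positive realness, Anderson et al. (1990) characterise when a common filter exists, and Bianchini et al. (2001) bound its degree for ellipsoidal families. These results leave open how long the published rule must be, how many expected models are needed to find it, and whether a different kind of rule could be simpler.

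In this paper we answer these questions, up to constant factors, for the scalar lossless model of Pates and Mallada. We first define a class of robustly stable fleets whose loss of passivity is smooth and matters only in a frequency band (Section 2). We then show that the number of bits, the multiplier order and the number of expected models are all governed by $(\log R)/\sqrt\varepsilon$. Multipliers attain this rate at any fixed fraction below one half of the ratings (Section 3). Finally, we build iDroop fleets showing that no rule does better, even if it settles for an arbitrarily small fraction (Section 4). The bound on bits allows each bus to inspect a neighbourhood of any fixed radius. A weaker bound, of order $\log R$ bits per bus at fixed radius, holds even for certificates tailored to one known network.

## 2. Power Network Model and Protocols

In this section we describe the model and the class of decentralized rules.

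### 2.1 Bus and Network Dynamics

A *bus model* $p$ maps power injection to frequency deviation. It is analytic in $\operatorname{Re}s>0$, bounded and continuous in $\operatorname{Re}s\ge0$, real for real $s$, and has $p(0)>0$. The main example is a stable swing equation with a delayed iDroop controller (Mallada, 2016):

$$
\frac1{p(s)}=Ms+D+e^{-s\tau}\,\frac{K^\nu s+K^\delta K}{s+K^\delta}. \tag{1}
$$

A *load* is a positive constant $p$.

A *network* is a connected graph on at least two buses, with line susceptances $B_{il}>0$, weighted Laplacian $L$ and bus dynamics $P=\operatorname{diag}(p_i)$. It is *stable* if

$$
\det(sI+P(s)L)\ne0\qquad\text{for all } s\neq0 \text{ with }\operatorname{Re}s\ge0 .
$$

The excluded root at the origin is the uniform shift of the angles. If $(sI+PL)\theta=0$ with $s\ne0$ and $\theta\neq0$, then $\xi=L\theta$ is nonzero and

$$
s\,\theta^*L\theta+\sum_i p_i(s)|\xi_i|^2=0. \tag{2}
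$$

A *rated bus* is a pair $(p,\kappa)$ with $\kappa>0$, and a *fleet* $\mathcal F$ is a nonempty set of rated buses. A network is *built from* $\mathcal F$ if each bus is a copy of some $(p_i,\kappa_i)\in\mathcal F$ with $L_{ii}\le\kappa_i$. A fleet is *stable* if every network built from it is stable. We write $\alpha\mathcal F=\{(p,\alpha\kappa):(p,\kappa)\in\mathcal F\}$.

An *$\varepsilon$-perturbation* of $p$ is a model $p(1+\Delta)$, where $\Delta$ is real rational and stable with $\|\Delta\|_\infty\le\varepsilon$. Throughout, $t=\log\omega$. Let $\mathfrak F=\mathfrak F(R,\varepsilon,\Lambda)$ be the class of fleets that satisfy the following two assumptions.

**Assumption 2.1.** The fleet remains stable when all $\varepsilon$-perturbations of its models are added to it, with the same ratings.

**Assumption 2.2.** Whenever a bus has $\operatorname{Re}p(j\omega)<0$ with $0<\omega\le R$, we have $\omega\ge1$, the function $p(je^t)$ is $C^2$ near that point, and

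$$
\Big|\frac{d^k}{dt^k}p(je^t)\Big|\le\Lambda\,|p(je^t)|,\qquad k=1,2 .
$$

In addition, one of the following holds:

- (a) every bus has $\operatorname{Re}p(j\omega)\ge0$ for $\omega\ge R$;
- (b) every bus has $\kappa|p(j\omega)|\le\omega/2$ for $\omega\ge R/4$.

No smoothness is required at frequencies where a bus is passive, and neither the number nor the order of the models is restricted. After a change of time unit, every finite fleet of models (1) meets Assumption 2.2(b) for some $R$ and $\Lambda$.

### 2.2 Protocols

The *$r$-view* of a bus consists of the graph within $r$ hops of it, the models of those buses, and the susceptances of the lines attached to them.

**Definition 2.3.** A *protocol of radius $r$* is a rule that accepts or rejects each bus from its $r$-view, such that every network in which all buses are accepted is stable. It *admits* a fleet if all buses are accepted in every network built from that fleet.

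The rule is arbitrary, and need not be computable.

### 2.3 Connection with the Pates–Mallada Test

A *multiplier* is a proper, stable, real rational $h$ such that $sh(s)$ is positive real. A rated bus *passes* $h$ if

$$
\operatorname{Re}\{h(j\omega)(j\omega+2\kappa p(j\omega))\}>0\qquad\text{for all }\omega\ge0. \tag{3}
$$

This is the frequency domain form of the test of Pates and Mallada (2016), with $\kappa=1/\gamma$.

The buses that pass a given $h$ form a stable fleet. We recall why. The function $h(s)(s+2\kappa p(s))$ is the sum of $h(\infty)s$, where $h(\infty)\ge0$, and a bounded analytic function. By (3) and the Poisson formula, its real part is positive in $\operatorname{Re}s\ge0$. Cauchy–Schwarz gives $|\xi_i|^2\le L_{ii}\sum_lB_{il}|\theta_i-\theta_l|^2$, so

$$
\sigma=\theta^*L\theta-\sum_i\frac{|\xi_i|^2}{2\kappa_i}\ge0 .
$$

Equation (2) becomes $\sigma s+\sum_i|\xi_i|^2(s+2\kappa_ip_i)/(2\kappa_i)=0$. After multiplication by $h(s)$ the left side has positive real part, a contradiction.

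Each multiplier therefore defines a protocol of radius zero: accept bus $i$ if $(p_i,\kappa)$ passes $h$ for some $\kappa\ge L_{ii}$.

## 3. A Complexity Law for Network Protocols

This section has three parts. We state the results, prove the upper bounds, and then interpret the results for grid codes.

### 3.1 Matching Bounds

Fix the fraction $\alpha\in(0,1]$ of the ratings that is to be certified. We measure the cost of a protocol in three ways.

- $\mathrm{Bits}$ is the least integer $b$ for which there is a list of $2^b$ protocols, of any finite radii, such that for every $\mathcal F\in\mathfrak F$ one of them admits $\alpha\mathcal F$.
- $\mathrm{Ord}$ is the least $d$ such that, for every $\mathcal F\in\mathfrak F$, all of $\alpha\mathcal F$ passes some multiplier of order at most $d$.
- $\mathrm{Rej}(m)$ concerns a designer who sees $m$ independent draws from an unknown, finitely supported distribution on an unknown $\mathcal F\in\mathfrak F$. The designer must output a stable fleet $\mathcal S$ of acceptable buses. A further draw $(p,\kappa)$ is rejected if $(p,\alpha\kappa)\notin\mathcal S$. Then $\mathrm{Rej}(m)$ is the infimum over designers of the worst-case probability of rejection.

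**Theorem 3.1.** *There are absolute constants $c,\varepsilon_0,\Lambda_0>0$ with the following property. Let $R\ge10$, $0<\varepsilon\le\varepsilon_0$, $\Lambda\ge\Lambda_0$, $m\ge1$ and $\Gamma=(\log R)/\sqrt\varepsilon$.*

*(i) If $0<\alpha<1/2$, there is a constant $C=C(\alpha,\Lambda)$ such that*

$$
\mathrm{Bits}\le C\Gamma,\qquad \mathrm{Ord}\le C\Gamma,\qquad \mathrm{Rej}(m)\le C\min\{1,\Gamma/m\}.
$$

*All three bounds are attained by the test (3).*

*(ii) For every $0<\alpha\le1$,*

$$
\mathrm{Bits}\ge c\Gamma,\qquad \mathrm{Ord}\ge c\Gamma,\qquad \mathrm{Rej}(m)\ge c\min\{1,\Gamma/m\}.
$$

*These bounds already hold for finite fleets of models (1). The first two remain true if each rated bus may be retuned to an $\varepsilon$-perturbation of itself, chosen from its own data and the protocol or multiplier.*

One might blame the lower bound on the use of a single rule for all buses and all networks. To test this, define a *labelling scheme* of radius $r$ and length $\ell$. A designer who knows the whole network gives each bus an $\ell$-bit label. Each bus is then accepted or rejected from its $r$-view and the labels in that view. No labelling of an unstable network may be accepted at every bus. Every network built from $\alpha\mathcal F$, with $\mathcal F\in\mathfrak F$, must have a labelling that is.

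**Theorem 3.2.** *Let $R,\varepsilon,\Lambda$ be as in Theorem 3.1. There are absolute constants $c',R_0>0$ such that, for $R\ge R_0$ and every $\alpha\in(0,1]$, every labelling scheme has*

$$
\ell\ge \frac{c'\log R}{r+1}.
$$

*This holds even if only trees are considered. For $\alpha<1/2$ there is a scheme with $r=1$ and $\ell\le C\Gamma$.*

The lower bounds are proved in Section 4.

### 3.2 Construction of Multipliers

Here $\alpha<1/2$, and constants depend only on $\alpha$ and $\Lambda$. We use two results from approximation theory.

**(P)** (Popov, 1977.) Let $f$ be Lipschitz on $[0,1]$, and let $f'$ have total variation $V$. For every $d\ge1$, some real rational function of degree at most $d$ is uniformly within $O(V/d^2)$ of $f$.

**(B)** (Bronshtein, 1976.) The convex functions on $[0,1]$ whose values and Lipschitz constants obey a fixed bound have an $\eta$-net of size $\exp O(\eta^{-1/2})$ in the uniform norm.

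The plan is to summarise a fleet by one function, which records how far its buses are from passivity. For a sufficiently large constant $C_1$, let $\mathcal V$ be the set of functions $v:\mathbb R\to[0,\pi-2\varepsilon/3]$ that vanish outside $[0,\log R]$ and for which $v(t)+C_1t^2/2$ is convex.

For a rated bus, put

$$
G(t)=\frac{\kappa p(j\omega)}{j\omega},\qquad \varphi(t)=\operatorname{Arg}(1+2\alpha G(t)).
$$

Suppose that $h(0)>0$ and $h(j\omega)=|h(j\omega)|e^{-j\psi(t)}\neq0$. Then $(p,\alpha\kappa)$ satisfies (3) provided that

$$
\varphi<\psi<\varphi+\pi\quad\text{for all }t. \tag{4}
$$

**Lemma 3.3.** *Let $\mathcal F\in\mathfrak F$. There is a function $v$, zero for $t<0$, such that every bus of $\mathcal F$ satisfies*

$$
\max\{0,\varphi\}\le v\le\pi-\tfrac{2\varepsilon}3+\min\{0,\varphi\}. \tag{5}
$$

*The function $v+C_1t^2/2$ is convex on $t<\log R$. In case (a) of Assumption 2.2, $v\in\mathcal V$.*

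*Proof.* We first bound the spread of the phases. Fix $\omega>0$ and two buses of $\mathcal F$, possibly equal. Put copies of them on the two sides of a complete bipartite graph with equal line susceptances. The aggregate susceptances $b_1,b_2$ can be any positive numbers with $b_i\le\kappa_i$ and rational ratio. Angle vectors that are constant on each side give the characteristic factor $s+b_1p_1+b_2p_2$.

Any complex number of modulus at most $\varepsilon$ equals $\Delta(j\omega)$ for an admissible constant or first order all-pass $\Delta$. Assumption 2.1 and continuity therefore give, for all $k_1,k_2\in[0,1]$,

$$
|1+k_1G_1+k_2G_2|\ge\varepsilon S,\qquad S=k_1|G_1|+k_2|G_2| .
$$

The left side is also at least $1-S$, so it is at least $\varepsilon(1+S)/3$. In particular $q_i=1+k_iG_i$ is nonzero for all $k_i\in[0,1]$, and so never lies in $(-\infty,0]$.

Replacing $(k_1,k_2)$ by $(\lambda k_1,(1-\lambda)k_2)$, with $0\le\lambda\le1$, gives

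$$
|\lambda q_1+(1-\lambda)q_2|\ge\tfrac\varepsilon3\big(\lambda|q_1|+(1-\lambda)|q_2|\big).
$$

Choose $\lambda$ so that the two terms have equal modulus. Then $|\cos\frac12(\operatorname{Arg}q_1-\operatorname{Arg}q_2)|\ge\varepsilon/3$. The cosine is continuous in $(k_1,k_2)$ and equals $1$ at the origin, so it is positive. Hence

$$
|\operatorname{Arg}(1+k_1G_1)-\operatorname{Arg}(1+k_2G_2)|\le\pi-\tfrac{2\varepsilon}3 . \tag{6}
$$

These phases can vary rapidly near a lightly damped resonance, so we average over the gain. Fix a smooth probability density $w$ with compact support in $(\log2\alpha,0)$. For each bus define

$$
v_G(t)=\int\max\{0,\operatorname{Arg}(1+e^xG(t))\}\,w(x)\,dx,
$$

and let $v$ be the supremum of $v_G$ over the fleet. The derivative of $\operatorname{Arg}(1+kG)$ in $k$ has the sign of $\operatorname{Im}G=-\kappa\operatorname{Re}p/\omega$. This gives the left inequality in (5), and shows that $v_G=0$ wherever $\operatorname{Re}p\ge0$. The right inequality follows from (6), in which $k_i=0$ is allowed.

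Where $\operatorname{Re}p<0$ we have $v_G=\operatorname{Im}F(\log G)$, with

$$
F(g)=\int\log(1+e^{g+x})\,w(x)\,dx,\qquad 0<\operatorname{Im}g<\pi .
$$

We claim that $F'$ and $F''$ are bounded on this strip. For $|\operatorname{Re}g|\ge1+|\log2\alpha|$, the derivatives of the integrand are bounded. For the remaining $g$, integrate by parts to move the derivatives onto $w$. The logarithm has a uniformly bounded integral, because $|1-e^{\operatorname{Re}z}|\le|1+e^z|\le1+e^{\operatorname{Re}z}$. This proves the claim.

By Assumption 2.2, the first two $t$-derivatives of $\log G$ are bounded by $\Lambda+1$ and $\Lambda+\Lambda^2$. Thus $|v_G''|\le C_1$ wherever $\operatorname{Re}p<0$ and $\omega\le R$. Wherever $\operatorname{Re}p\ge0$, the continuous function $v_G$ takes its minimum value $0$.

It follows that $v_G+C_1t^2/2$ has nonnegative lower second symmetric derivative at every $t<\log R$, and at every $t$ in case (a). It is therefore convex there. Convexity passes to the supremum. ∎

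Next we realise a prescribed phase. Obtaining a common multiplier from a phase spread below $\pi$ goes back to Anderson et al. (1990). The issue here is the order.

**Lemma 3.4.** *Let $u$ be an odd real rational function with no real poles, positive on $(0,\infty)$. There is a proper real rational $W_u$ of order at most $2\deg u$, with $W_u(0)=1$ and no zeros or poles in $\operatorname{Re}s\ge0$, whose phase at $j\omega$ is $-\arctan u(\omega)$.*

*Proof.* The identity $W(j\omega)=1-ju(\omega)$ defines a real rational $W$ with $W(0)=1$ and no zeros or poles on the imaginary axis. In its numerator and denominator, replace each factor $1-s/z$ with $\operatorname{Re}z>0$ by $(1+s/\bar z)^{-1}$. This preserves the phase on the axis and moves all zeros and poles into the open left half plane. The phase tends to $0$ or $-\pi/2$ as $\omega\to\infty$, so the relative degree of the result is $0$ or $1$. ∎

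A product $h$ of such functions is a multiplier whenever its total lag $\psi$ lies in $(0,\pi)$ for all $\omega>0$. Indeed, $\arg(sh(s))$ is then a bounded harmonic function with boundary values in $[-\pi/2,\pi/2]$.

**Lemma 3.5.** *There is a list of $2^{O(\Gamma)}$ multipliers of the form $W_u^4$, each of order $O(\Gamma)$, such that for every $v\in\mathcal V$ the lag of one of them satisfies $v<\psi<v+3\varepsilon/5$ for all $t$.*

*Proof.* For $v\in\mathcal V$ and an integer $k$, the function $v+C_1(t-k)^2/2$ is convex and uniformly bounded on $[k-2,k+2]$. So on $[k-1,k+1]$ the Lipschitz constant of $v$ and the variation of $v'$ are $O(1)$.

Put $T=\lceil\log R\rceil$. Applying (B) on $T$ unit intervals gives an $\varepsilon/6$-net of $\mathcal V$, contained in $\mathcal V$, of size $2^{O(\Gamma)}$. We construct one multiplier for each net point $\bar v$. Set

$$
\eta=\frac{\varepsilon}{100},\qquad U=\tan\frac{\bar v+\varepsilon/3}{4}\in[\varepsilon/12,1).
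$$

*Local approximation.* Write $U=4Z/(1+Z^2)$ with $0<Z<2-\sqrt3$. Then $Z$ is a fixed smooth function of $\bar v+\varepsilon/3$. For $k=0,\dots,T$, apply (P) in the variable $\omega^2e^{-2k}$. This gives an even rational function $Z_k(\omega)$ of degree $O(\varepsilon^{-1/2})$ that is within $\eta/8$ of $Z$ for $|t-k|\le1$.

Then $U_k=4Z_k/(1+Z_k^2)$ is within $\eta/2$ of $U$ on that interval, and $|U_k|\le2$ for all real $\omega$. Let $U_{-1}=U_{T+1}=\tan(\varepsilon/12)$. This constant equals $U$ for $t\le0$ and for $t\ge T$.

*Gluing.* For a positive integer $J$, the weights $w_k=\cosh^{-2J}(t-k)$ are even rational functions of $\omega$. Define

$$
u_0=\sum_{k=-1}^{T+1}w_kU_k\Big/\sum_{k=-1}^{T+1}w_k .
$$

Fix $t$. An index with $|U_k-U|>\eta/2$ has $|t-k|>1$ and is not the index nearest to $t$. Comparing with the weight of the nearest index, such indices have total relative weight at most

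$$
2\sum_{i\ge1}\Big(\frac{\cosh(1/2)}{\cosh i}\Big)^{2J}.
$$

This decays exponentially in $J$. So some $J=O(\log(1/\varepsilon))$ gives $|u_0-U|\le\eta$ for all $t$. In particular $u_0>0$.

*Odd extension.* Following Newman (1964), set

$$
\Pi(\omega)=\prod_{k=0}^{T}\Big(\frac{\omega-e^k}{\omega+e^k}\Big)^{2J},\qquad \zeta=\frac{1-\Pi}{1+\Pi}.
$$

Since $\Pi(-\omega)=1/\Pi(\omega)$, the function $\zeta$ is odd. Also $0<\zeta\le1$ for $\omega>0$. On $[1,R]$ we have $\Pi\le\tanh^{2J}(1/4)$, so we may take $J=O(\log(1/\varepsilon))$ such that $\zeta\ge1-\eta$ there.

Let $u=u_0\zeta$ and $h=W_u^4$. The order of $h$ is $O(T(\varepsilon^{-1/2}+J))=O(\Gamma)$, and its lag is $\psi=4\arctan u$. For $\omega\in[1,R]$ we have $|u-U|\le2\eta$, so $|\psi-\bar v-\varepsilon/3|\le8\eta$. For all other $\omega>0$ we have $0<\psi\le\varepsilon/3+4\eta$, and every member of $\mathcal V$ vanishes.

Hence $v<\psi<v+3\varepsilon/5$ for every $v\in\mathcal V$ within $\varepsilon/6$ of $\bar v$. In particular $0<\psi<\pi$, so $h$ is a multiplier. ∎

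*Proof of Theorem 3.1(i).* In case (a), apply Lemma 3.5 to the function $v$ of Lemma 3.3. Then (5) gives (4).

In case (b), fix a smooth cutoff $0\le\chi\le1$, a function of $t-\log R$, that equals $1$ for $\omega\le R/2$ and $0$ for $\omega\ge3R/4$. The function $v$ is uniformly Lipschitz on the support of $\chi'$. Hence $(\chi v)''$ is bounded below as a distribution, and $\chi v\in\mathcal V$ once $C_1$ is enlarged.

Take the multiplier for $\chi v$ from Lemma 3.5, and multiply it by $W_u$ with $u=(2\omega/R)^{2J+1}$. Choose $J=O(\log(1/\varepsilon))$ so that the added lag is at most $\varepsilon/15$ for $\omega\le R/4$. In that range, (5) gives (4) and $0<\psi<\pi$.

For $\omega\ge R/4$ we have $|G|\le1/2$, so $|\varphi|\le\pi/6$ and $v\le\pi/6$. Therefore

$$
0<\psi<\pi/6+\varepsilon+\pi/2<5\pi/6\le\varphi+\pi .
$$

Also $\psi>v\ge\varphi$ for $\omega\le R/2$, and $\psi\ge\pi/4>\varphi$ for $\omega\ge R/2$. So the product is a multiplier and (4) holds.

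We now have a list of $2^b$ multipliers of order $O(\Gamma)$, with $b=O(\Gamma)$, such that every $\alpha\mathcal F$ passes one of them. This bounds $\mathrm{Bits}$ and $\mathrm{Ord}$.

For $\mathrm{Rej}$ we use the Occam argument of Blumer et al. (1987). Choose the first listed multiplier that every sampled bus passes at rating $\alpha\kappa$. Let $\mathcal S$ be the set of all rated buses that pass it. The chance that its rejection probability exceeds $x$ is at most $\min\{1,2^be^{-mx}\}$. Integrating over $x$ gives $\mathrm{Rej}(m)\le(b\log2+1)/m$. ∎

The upper bound in Theorem 3.2 also follows. Label every bus with the index of the multiplier. Each bus checks (3), and checks that its neighbours carry the same label.

### 3.3 A Grid Code Interpretation

*Choice of protocol.* For fixed $\alpha<1/2$, a rule of $C\Gamma$ bits certifies the fraction $\alpha$ for every fleet in the class. With fewer than $c\Gamma$ bits, no positive fraction can be guaranteed. Replacing (3) by another local test therefore saves at most a constant factor in length. For fixed $\varepsilon$ and $r$, Theorem 3.2 says the same about certificates that vary from bus to bus.

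*Controller design.* Suppose that $b$ bits suffice, with retuning of relative size $\varepsilon\le\varepsilon_0$ allowed. Then $\varepsilon\ge(c\log R/b)^2$. This limits how far small adjustments can make up for a coarse multiplier. The theorem does not cover wholesale redesign of the controllers.

*Expected models.* A small rejection probability $\delta$ requires $\Theta(\Gamma/\delta)$ sampled models in the worst case. This number does not depend on the size of the grid, but it grows with every additional decade of time scales.

## 4. Lower Bounds from iDroop

We construct two iDroop buses, each stable with copies of itself on any grid. They destabilise each other when their time scales match, and are compatible when the time scales differ by a relative amount of order $\sqrt\varepsilon$. A protocol must choose between them at each of about $\Gamma$ time scales. The examples have $M=0$ and use strong lines. We take $\varepsilon_0$ small enough to meet the finitely many absolute requirements below.

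### 4.1 A Two Bus Conflict

The first bus has a delayed, low-pass filtered droop:

$$
y_A(s)=\frac1{p_A(s)}=1+\frac{16e^{-s}}{1+12s}.
$$

This is (1) with $M=K^\nu=0$, $D=\tau=1$, $K^\delta=1/12$ and $K=16$.

**Lemma 4.1.** *The function $p_A$ is a bus model, and for $\omega>0$ it has $\operatorname{Re}p_A(j\omega)<0$ only if $1/4<\omega<4/3$. Its continuous phase $a(t)$ exceeds $-\pi/3$ and has a maximum $a_*=a(t_*)\in(\pi/2,2\pi/3)$. For some $c_0>0$,*

$$
a(t)\le a_*-c_0\min\{(t-t_*)^2,1\}. \tag{7}
$$

*Moreover, $|y_A(je^t)|$ has negative derivative at $t_*$.*

*Proof.* If $1+12s+16e^{-s}=0$ with $\operatorname{Re}s\ge0$, then $|\operatorname{Im}s|<4/3<\pi/2$. The left side then has positive real part, a contradiction. Since $y_A\to1$ at infinity in $\operatorname{Re}s\ge0$, the function $p_A$ is a bus model.

Write $y_A(j\omega)=1+e^{-j\vartheta}/f$, where

$$
f=\frac{\sqrt{1+144\omega^2}}{16}>\frac{3\omega}4,\qquad \vartheta=\omega+\arctan12\omega .
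$$

If $f>1$, then $\operatorname{Re}y_A>0$. If $f\le1$, then $\omega<4/3$ and $0<\vartheta<\pi$, so $\operatorname{Im}y_A<0$. Thus $a=-\operatorname{Arg}y_A$, and $a\to0$ as $t\to\pm\infty$.

A negative real part requires $f<1$ and $\vartheta>\pi/2$, hence $1/4<\omega<4/3$. It does occur, since

$$
\operatorname{Re}y_A(j)=1-\tfrac{16}{145}(12\sin1-\cos1)<0 .
$$

So $\pi/2<a_*<\pi$. If $a<0$, then $\vartheta>\pi$, so $\omega>\pi/2$ and $1/f<8/(3\pi)<\sqrt3/2$. This gives $|a|\le\arcsin(1/f)<\pi/3$.

Regard $f$ as a function of $\vartheta$. It is convex, because $df/d\omega$ is positive and increasing while $d\vartheta/d\omega$ is positive and decreasing. For a constant $\gamma$, put

$$
E_\gamma(\vartheta)=f\sin\gamma-\sin(\vartheta-\gamma)=f|y_A|\sin(\gamma-a).
$$

At any maximiser of $a$, the number $x=\vartheta-\pi/2$ satisfies $0<x<\omega<4/3$. Hence, at that point,

$$
E_{2\pi/3}>\tfrac{3\sqrt3}8x-\max\{x-\tfrac\pi6,0\}>0,
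$$

which proves $a_*<2\pi/3$.

Every maximiser is a zero of $E_{a_*}$, and therefore has $\vartheta\in(a_*,\pi)$. On this interval $E_{a_*}\ge0$ and $E_{a_*}''>0$. So the zero is unique and exactly double. Together with $a(\pm\infty)=0$, this gives (7).

Finally, with primes denoting $t$-derivatives,

$$
(|y_A|^2)'=-2f'f^{-2}(f^{-1}+\cos\vartheta)-2\vartheta'f^{-1}\sin\vartheta .
$$

This is negative at $t_*$, where $f<1$ and $\sin\vartheta>0$. ∎

The second bus has a filtered virtual inertia. With $\omega_*=e^{t_*}$ and $\rho>1$, let

$$
y_B(s)=\frac1{p_B(s)}=D+\frac{D(\rho^2-1)s}{s+\rho\omega_*}=D\,\frac{1+\rho s/\omega_*}{1+s/(\rho\omega_*)} .
$$

This is a passive instance of (1). The phase of $p_B$ is $-b(t)$, where

$$
b(t)=\arctan\frac{\rho-\rho^{-1}}{2\cosh(t-t_*)} .
$$

Require $13\varepsilon_0\le a_*-\pi/2$. Choose $\rho$ and $D$ so that

$$
b_*:=b(t_*)=\pi-a_*+10\varepsilon\le\tfrac\pi2-3\varepsilon,\qquad |y_B(j\omega_*)|=|y_A(j\omega_*)|. \tag{8}
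$$

For $0\le\varepsilon\le\varepsilon_0$, the pair $(\rho,D)$ stays in a compact subset of $(1,\infty)\times(0,\infty)$. After decreasing $c_0$, the bound (7) therefore also holds for $b$ and $b_*$, uniformly in $\varepsilon$.

**Lemma 4.2.** *There is a closed Jordan domain $\mathcal D$ in $\operatorname{Re}s>0$ with the following property. If $1/\tilde y_A$ and $1/\tilde y_B$ are $\varepsilon$-perturbations of $p_A$ and $p_B$, then $1+\tilde y_B/\tilde y_A$ has a zero inside $\mathcal D$ and has modulus at least $\varepsilon$ on $\partial\mathcal D$.*

*Proof.* Let $Y(z)=(y_B/y_A)(j\omega_*e^z)$. By (8), $Y(0)=-e^{10j\varepsilon}$. Both phases are stationary at $t_*$, so $g=Y'(0)/Y(0)$ is real. Since $|y_B|$ increases with frequency, Lemma 4.1 bounds $g$ below by a positive absolute constant. Thus, for $|z|\le15\varepsilon/g$,

$$
1+Y(z)=-(10j\varepsilon+gz)+O(\varepsilon^2).
$$

Let $\mathcal D$ be the image of the disc $|10j\varepsilon+gz|\le5\varepsilon$ under $z\mapsto j\omega_*e^z$. On this disc $\operatorname{Im}z$ is small and negative, so $\mathcal D$ lies in $\operatorname{Re}s>0$.

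The perturbations change $Y$ by at most $2\varepsilon|Y|/(1-\varepsilon)\le3\varepsilon$ on the disc. For small $\varepsilon_0$, the perturbed function is therefore within $4\varepsilon$ of $-(10j\varepsilon+gz)$, which has modulus $5\varepsilon$ on the boundary. Rouché's theorem completes the proof. ∎

### 4.2 Many Independent Conflicts

**Lemma 4.3.** *Let $\nu_1<\dots<\nu_N$ lie in $[4,3R/4]$ and satisfy*

$$
\log(\nu_{k+1}/\nu_k)\ge\delta:=\sqrt{52\varepsilon/c_0}.
$$

*Let a fleet consist of loads and, for each $k$, positive multiples of just one of $p_A(s/\nu_k)$ and $p_B(s/\nu_k)$. Then it belongs to $\mathfrak F$, whatever its ratings.*

*Proof.* Assumption 2.2(a) follows from Lemma 4.1. We take $\Lambda_0$ to bound the relative derivatives of $p_A$ on $[1/4,4/3]$. These are unchanged by scaling size or time.

Next we compare phases on the positive imaginary axis. For $k\ne l$, one of $t-\log\nu_k$ and $t-\log\nu_l$ is at distance at least $\delta/2$ from $t_*$. Taking $\varepsilon_0$ so small that $\delta\le1/2$, we obtain from (7) and (8)

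$$
a(t-\log\nu_k)+b(t-\log\nu_l)\le\pi+10\varepsilon-c_0\delta^2/4=\pi-3\varepsilon .
$$

The phases of the $A$ buses lie in $(-\pi/3,a_*]$, and those of the $B$ buses and loads lie in $[-\pi/2+3\varepsilon,0]$. The phase of $s$ is $\pi/2$. Require $3\varepsilon_0\le2\pi/3-a_*$. Then any two of these phases differ by at most $\pi-3\varepsilon$.

Each phase difference extends to a bounded harmonic function on the first quadrant, and vanishes on the positive real axis. By the maximum principle, the same bound holds throughout the quadrant. Perturbations change each difference by at most $2\arcsin\varepsilon<3\varepsilon$.

Hence, for $s\neq0$ in the closed quadrant, $s$ and the perturbed values $p_i(s)$ in any network lie in a common open half plane bounded by a line through the origin. This contradicts (2). The fourth quadrant follows by conjugation, so Assumption 2.1 holds. ∎

*Proof of Theorem 3.1(ii).* For $R\ge10$ we have $\log(3R/16)\ge\frac14\log R$. So the scales in Lemma 4.3 can be chosen with $N-1\ge c_1\Gamma$, for an absolute $c_1>0$. For a large number $\mu$, to be fixed below, put

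$$
A_k(s)=\mu p_A(s/\nu_k),\qquad B_k(s)=\mu p_B(s/\nu_k).
$$

For $S\subseteq\{1,\dots,N\}$, let $\mathcal F_S$ consist of the load $\mu^2$, the buses $A_k$ with $k\in S$, and the buses $B_k$ with $k\notin S$. Give every bus rating $1$. By Lemma 4.3, $\mathcal F_S\in\mathfrak F$.

Fix $r\ge0$. Consider the path with $A_k$ at one end, $B_k$ at the other, $2r$ loads in between, and all susceptances equal to $\alpha/2$. Allow an $\varepsilon$-perturbation of each bus. We have $\det L=0$, and every principal cofactor of $L$ is $(\alpha/2)^{2r+1}$. Hence, as $\mu\to\infty$,

$$
\mu\det(sP^{-1}+L)\longrightarrow(\alpha/2)^{2r+1}\,s\,(\tilde y_A+\tilde y_B)(s/\nu_k).
$$

The convergence is uniform on $\nu_k\mathcal D$ and over all perturbations. By Lemma 4.2 and Rouché's theorem, these paths are unstable for every $k$ and all perturbations, once $\mu$ is large.

*Bits.* Suppose a list has fewer than $2^N$ protocols. Let $r$ be the largest radius in the list, and choose $\mu$ as above. Some protocol must admit both $\alpha\mathcal F_S$ and $\alpha\mathcal F_{S'}$ with $S\ne S'$, say with $k\in S\setminus S'$.

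That protocol accepts every bus of the path with $A_k$ at both ends, and every bus of the path with $B_k$ at both ends. In the mixed path no $r$-view contains both ends, so each view occurs in one of these two paths. The protocol therefore accepts an unstable network, a contradiction. Under a given protocol, a given bus is retuned in the same way in all three paths, so retuning does not affect the argument. Hence $\mathrm{Bits}\ge N$.

*Order.* Let $S$ be the set of odd indices. Suppose that $\alpha\mathcal F_S$, possibly retuned, passes a multiplier $h=h_1/h_2$, where $h_1,h_2$ are coprime real polynomials of degree at most $d$.

At $\omega_k=\nu_k\omega_*$, write $h(j\omega_k)=|h(j\omega_k)|e^{-j\psi_k}$. This value is nonzero by (3), and $\psi_k\in[0,\pi]$ because $sh$ is positive real. For large $\mu$, the second factor in (3) for the $k$th bus has phase within $2\varepsilon$ of $a_*$ if $k$ is odd, and within $2\varepsilon$ of $-b_*$ if $k$ is even. So (3) and (8) force

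$$
\psi_k>a_*-\tfrac\pi2-2\varepsilon\quad(k\text{ odd}),\qquad \psi_k<a_*-\tfrac\pi2-8\varepsilon\quad(k\text{ even}).
$$

Put $\psi_*=a_*-\pi/2-5\varepsilon\in(0,\pi)$. The real polynomial $\operatorname{Im}\{e^{j\psi_*}h_1(j\omega)h_2(-j\omega)\}$ has degree at most $2d$ and alternates in sign at $\omega_1,\dots,\omega_N$. Hence $d\ge(N-1)/2$.

*Samples.* We follow the method of Ehrenfeucht et al. (1989). Choose $\mu$ for $r=0$, and choose $S$ uniformly at random. Let $q=\min\{1,N/(2m)\}$. Give probability $q/N$ to each inverter bus in $\mathcal F_S$, and the remaining probability to the load.

The $k$th bus is missing from the sample with probability $(1-q/N)^m\ge1/2$. Given any such sample, it is equally likely to be $A_k$ or $B_k$. A stable fleet $\mathcal S$ cannot contain both $(A_k,\alpha)$ and $(B_k,\alpha)$. The average rejection probability is therefore at least

$$
N\cdot\frac qN\cdot\frac12\cdot\frac12=\frac q4 .
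$$

Some $S$ attains at least this average. ∎

### 4.3 Certificates for a Known Network

We now place all the conflicts across one tie line, and apply the cut-and-paste method of local certification (Göös and Suomela, 2016). The bus sizes are chosen so that each pair dominates at its own time scale.

*Proof of the lower bound in Theorem 3.2.* It suffices to take $\varepsilon=\varepsilon_0$, since $\mathfrak F$ grows as $\varepsilon$ decreases. For an absolute constant $Q\ge e^\delta$, to be fixed below, let

$$
\nu_k=4Q^k,\qquad 1\le k\le N=\lfloor\log(3R/16)/\log Q\rfloor .
$$

For $S,S'\subseteq\{1,\dots,N\}$, define a tree $\mathcal T(S,S')$ as follows.

- Start with a path of $2r+2$ loads $p=\mu$, joined by lines of susceptance $\mu$.
- For each $k\in S$, attach a leaf $\nu_k^{1/2}p_A(s/\nu_k)$ to the left end.
- For each $k\notin S'$, attach a leaf $\nu_k^{1/2}p_B(s/\nu_k)$ to the right end.
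- Give the line to each leaf of index $k$ the susceptance $\beta\nu_k^{1/2}$.

By Lemma 4.3 with sufficiently large ratings, $\mathcal T(S,S)$ is built from $\alpha\mathcal F$ for some $\mathcal F\in\mathfrak F$. It therefore has an accepted labelling.

We claim that $\beta,Q,\mu$ can be chosen so that $\mathcal T(S,S')$ is unstable whenever some $k$ lies in $S\setminus S'$. Eliminate the leaves from $sP^{-1}+L$ by a Schur complement. A leaf of type $X\in\{A,B\}$ and index $l$ adds $\nu_l^{1/2}H_X(s/\nu_l)$ to the diagonal entry at its end of the path, where

$$
H_X(z)=\frac{\beta z}{z+\beta p_X(z)} .
$$

The denominator has no zero in $\operatorname{Re}z\ge0$, because $p_X(0)>0$ and two equal buses joined by any line form a stable network. Hence $|H_X(z)|\le C_\beta\min\{|z|,1\}$ there.

As $\mu\to\infty$, the determinant of the reduced matrix, divided by $\mu^{2r+1}$, tends to the sum $\Sigma(s)$ of all the leaf terms. The convergence is uniform on compact subsets of $\operatorname{Re}s>0$.

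At $s=\nu_kz$ with $z\in\mathcal D$, a leaf of index $l\ne k$ contributes $O(C_\beta\nu_k^{1/2}Q^{-|l-k|/2})$. Thus

$$
\nu_k^{-1/2}\,\Sigma(\nu_kz)=H_A(z)+H_B(z)+O(C_\beta Q^{-1/2}).
$$

As $\beta\to\infty$, $H_A+H_B$ tends to $z(y_A+y_B)$ uniformly on $\mathcal D$. By Lemma 4.2, this limit has a zero inside $\mathcal D$ and none on its boundary. Choose first $\beta$ and then $Q$ as large absolute constants, and finally choose $\mu$ large. Rouché's theorem proves the claim.

If $(2r+2)\ell<N$, then two distinct sets $S,S'$ have accepted labellings that agree on the whole path. We may assume that $S\setminus S'$ is nonempty. Label $\mathcal T(S,S')$ with these path labels, the left leaf labels of $\mathcal T(S,S)$, and the right leaf labels of $\mathcal T(S',S')$.

No $r$-view contains both ends of the path. Every labelled view therefore occurs in one of the two accepted trees, and the unstable tree $\mathcal T(S,S')$ is accepted. This is a contradiction, so $\ell\ge N/(2r+2)$. ∎

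For fixed $\varepsilon$, fixed $r\ge1$ and $\alpha<1/2$, this matches the upper bound. The dependence of the optimal label length on $\varepsilon$ remains open.
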